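\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{natbib}
\usepackage{tcolorbox}
\usepackage{hyperref}

\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\operatorname*{\mathbb E}}
\newcommand{\AAA}{\mathcal A}
\newcommand{\FFF}{\mathcal F}
\newcommand{\GGG}{\mathcal G}
\newcommand{\HHH}{\mathcal H}
\newcommand{\MMM}{\mathcal M}
\newcommand{\NNN}{\mathcal N}
\newcommand{\XXX}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ber}{\operatorname{Ber}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\BetaD}{\operatorname{Beta}}
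\newcommand{\Nature}{\operatorname{Nature}}
\newcommand{\Prior}{\operatorname{Prior}}
\newcommand{\Tardos}{\operatorname{Tardos}}
\newcommand{\Avg}{\operatorname{Average}}
\newcommand{\Resample}{\operatorname{Resample}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}

\title{Extraction Safety for Every Prior and Every Relation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Kaplan, Mansour, Nissim, and Stemmer defined {\em Bayesian extraction safety} and achieved it for one task, under one prior, for specific notions of reconstruction. We show that {\em every} prior admits a synthetic-data mechanism that meets their basic definition for {\em all} reconstruction relations at once, and that every mechanism with this property is close to a post-processing of ours. We use this to determine the price of safety under the worst prior. With $L\approx\frac1\eps\log\frac1\delta$, the sample complexity for error $\alpha$ is $\Theta(L\log d/\alpha^2)$ for $d$ marginals, $\tilde\Theta(Lv/\alpha^2)$ for agnostic learning in VC dimension $v$, and $\Theta(L/\alpha^4)$ for stochastic convex optimization. Thus the fingerprinting and Littlestone barriers both disappear against attackers who know only the prior, while convex optimization meets a new, dimension-free barrier.
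\end{abstract}

\section{Introduction}

\citet{Brown21} and \citet{Attias24} proved that, for some learning tasks, every accurate model carries a great deal of information about its training set. \citet{KMNS25} asked whether such information can actually be {\em extracted}, and proposed a Bayesian model in which to study this. A distribution $\Nature$ is drawn from a public $\Prior$, a dataset $S$ is drawn from $\Nature$, and an attacker turns the release $\MMM(S)$ into a guess $z$. A relation $R$ says whether $z$ counts as a reconstruction. The mechanism is {\em Bayesian extraction-safe} if $z$ is not much more likely to reconstruct $S$ than to reconstruct a fresh dataset $T$ from the same $\Nature$.

Their positive results concern the marginals problem, under the prior of the Tardos fingerprinting code, with reconstruction measured in Hamming distance. This leaves two reasons for doubt. The Tardos prior was designed to be hard for a different purpose, so other priors might bring the impossibility results back. Also, whoever releases a model rarely knows what will later be regarded as a reconstruction. We therefore ask:

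\begin{tcolorbox}[boxrule=1pt]
\begin{center}
Can we learn while being extraction-safe under an {\em arbitrary prior}, and for {\em all reconstruction relations simultaneously}? If so, how many samples does it take?
\end{center}
\end{tcolorbox}

Call a mechanism {\em universally safe} for a prior if it is $(\eps,\delta)$-Bayesian extraction-safe for every relation. Our bounds involve a parameter $L=L(\eps,\delta)$, which is $\Theta(\frac1\eps\log\frac1\delta)$ when $\delta\le\eps^2$ and is $\lceil1/\delta\rceil$ when $\eps=0$. We prove the following.

\begin{enumerate}
\item For every prior there is a universally safe mechanism, $\Resample$, which draws at most $L$ posterior samples and outputs a synthetic dataset (Theorem~\ref{thm:safe}). Any algorithm may then be run on this dataset.
\item Up to a polynomial loss in the security parameters, every universally safe mechanism is a post-processing of $\Resample$ (Corollary~\ref{cor:complete}).
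\item Under the worst prior, the sample complexity of universal safety for error $\alpha$ is as follows (Theorems~\ref{thm:marg}, \ref{thm:margLB}, \ref{thm:vc}, \ref{thm:vcLB}, \ref{thm:sco}, and~\ref{thm:scoLB}).
\end{enumerate}

\begin{center}
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
Task & No security & {\bf Universal safety} & Differential privacy\\
\hline
$d$ marginals & $\Theta(\log d/\alpha^2)$ & $\Theta(L\log d/\alpha^2)$ & $d^{\Omega(1)}$\\
Agnostic learning, VC dimension $v$ & $\Theta(v/\alpha^2)$ & $\tilde\Theta(Lv/\alpha^2)$ & can be infinite\\
Stochastic convex optimization in $\R^d$ & $\Theta(1/\alpha^2)$ & $\Theta(L/\alpha^4)$ & $d^{\Omega(1)}$\\
\hline
\end{tabular}
\end{center}

Our lower bounds assume that $\alpha$ is below a constant and, respectively, that $d\geq\Omega(\log^2\frac1\delta)$, that $v\geq\Omega(\log\frac1\delta)$, and that $d$ is sufficiently large (exponential in the sample size). The last column is given for comparison; see \citet{BUV14}, \citet{ALMM19}, and \citet{BST14}. In particular, every VC class can be learned safely, including thresholds, which cannot be learned privately. For stochastic convex optimization (SCO), safety costs nothing in the dimension, but it changes the optimal rate from $n^{-1/2}$ to $n^{-1/4}$.

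\subsection{Existing results and techniques}

The definition of \citet{KMNS25} extends the Narcissus resiliency of \citet{Cohen25}. Under the Tardos prior, Kaplan et al.\ show that the exact average is safe for Hamming relations (in a bi-criteria sense for large radii), and that a noisy average is safe against exact reconstruction by attackers with limited side-information. They also point out that the exact average cannot be safe for all relations.

On the negative side, fingerprinting attacks \citep{Tardos03,BUV14,DSSUV15,Attias24} give the attacker information about $\Nature$ itself. The same is true of the attack of \citet{LD26}, which reconstructs $\Omega(n)$ training points from every sample-optimal learner for a linear SCO problem. \citet{HSU25} bound the number of reference samples needed for membership inference against noisy Gaussian means. We are not aware of an earlier positive result that covers all priors and all relations at a cost below that of differential privacy.

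Several of our ingredients are classical. Releasing one posterior-predictive dataset goes back to \citet{Rubin93}, and posterior samples are differentially private under boundedness assumptions on the likelihood \citep{WFS15}; we make no such assumptions. The Markov chain we run is the data augmentation chain of \citet{TW87}. Stopping a chain at a random time in order to hide a time shift is the idea behind shift-coupling \citep{AT93}. Our accuracy proofs use Markov type \citep{Ball92} and the forward--backward martingale method of \citet{LZ88} and \citet{NPSS06}.

\subsection{Warmup: The number of rounds must be hidden}

The exact average fails as soon as we leave the Tardos prior.

\begin{example}
Let the rows of $S$ be uniform among the standard basis vectors of $\R^d$. Any nonzero coordinate of $\Avg(S)$ identifies a row of $S$. This row appears in a fresh dataset with probability at most $n/d$.
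\end{example}

A natural repair is to draw a distribution from the posterior given $S_0=S$, and to draw a new dataset $S_1$ from it. We can repeat this to obtain $S_2,S_3,\dots$, and release $S_t$. For a fixed $t$, this is still not universally safe.

\begin{example}
Let $p\in[0,1]^d$ be uniform, and let the $n$ rows of $S$ be independent vectors of independent $\Ber(p_j)$ bits. As $d\to\infty$, the quantity $\frac1d\|\Avg(S_t)-\Avg(S)\|_2^2$ converges to $\frac{n+2}{6n}\big(1-(\frac n{n+2})^t\big)$. If we replace $S$ by a fresh dataset $T$, the limit is the same expression with $t+1$ in place of $t$. So a relation that thresholds this distance separates $S$ from $T$.
\end{example}

The second example also suggests the solution. Under any prior, the dataset $T$ is distributed exactly like the dataset that {\em precedes} $S$ in the chain. Hence the only difference between the attacker's two experiments is that the release is $t$ steps away from $S$ and $t+1$ steps away from $T$. However complicated the data is, a single integer has to be hidden, and we hide it by choosing $t$ at random. Most of our work goes into determining how much accuracy is lost along the chain.

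\subsection{The scope of the guarantee}

Universal safety concerns attackers who are computationally unbounded and know the prior, but have no side-information. The mechanism knows the prior too, and it is efficient whenever sampling from the posterior and from $\Nature$ is. Like the definition it builds on, universal safety is not a privacy guarantee.

Membership inference can be expressed as a relation \citep{Cohen25}, so our mechanism also prevents membership inference by such attackers. This adds to the explanation of Kaplan et al.\ for why fingerprinting bounds can be avoided: in their basic model, it is not even necessary to weaken the goal from preventing membership inference to preventing reconstruction. The difference between the two goals reappears with side-information. In Section~\ref{sec:side} we show that $\Resample$ still prevents reconstruction of unpredictable rows when the attacker knows the other rows and some additional bits. In contrast, a single reference row makes safety for {\em all} relations cost $\Omega(\sqrt d)$ samples. Finally, our lower bounds are for universal safety, and do not assert that a row can be recovered verbatim.

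\section{Preliminaries}

A {\em prior} is a distribution over distributions over datasets in $\XXX^n$. All spaces are standard Borel, all maps are measurable, and all function classes are countable. Throughout, $\eps\in[0,1]$ and $\delta\in(0,\frac14]$.

\begin{definition}[{\citet[Definition 3.1]{KMNS25}}]\label{def:safe}
Let $R:\XXX^*\times\{0,1\}^*\to\{0,1\}$. Draw $\Nature\leftarrow\Prior$, draw $S,T\leftarrow\Nature$ independently, and let $y\leftarrow\MMM(S)$. Then $\MMM$ is {\em $(\eps,\delta,\Prior,R)$-Bayesian extraction-safe} if every attacker $\AAA$ satisfies
$$\Pr[R(S,\AAA(y))=1]\le e^\eps\Pr[R(T,\AAA(y))=1]+\delta.$$
\end{definition}

We say that $\MMM$ is {\em $(\eps,\delta)$-universally safe} for $\Prior$ if this holds for every $R$. This property is preserved under post-processing.

\begin{observation}\label{obs:tests}
$\MMM$ is $(\eps,\delta)$-universally safe if and only if $\E\varphi(S,y)\le e^\eps\E\varphi(T,y)+\delta$ for every function $\varphi$ with values in $[0,1]$.
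\end{observation}

\begin{proof}
Given $R$ and $\AAA$, take $\varphi(S,y)=\Pr[R(S,\AAA(y))=1]$. Conversely, the indicator of a finite union of rectangles has this form, with an attacker that names the cell of $y$ in a finite partition. Such unions approximate every event under both laws simultaneously. A general $\varphi$ is an average of the indicators of its level sets.
\end{proof}

\begin{definition}[{Tardos-Prior, \citet[Definition 3.3]{KMNS25}}]
To draw $\Nature$ from $\Tardos(N,d,n)$, choose $p\in[0,1]^d$ uniformly, draw $N$ independent rows from $\Ber(p)=\prod_j\Ber(p_j)$, and let $\Nature$ sample $n$ of these rows without replacement.
\end{definition}

We write $\Tardos(\infty,d,n)$ for the version in which $\Nature=\Ber(p)^n$.

\paragraph{Notations.} A prior is {\em i.i.d.} if $\Nature$ always has the form $D^n$. We write $D(f)=\E_{x\leftarrow D}f(x)$, and $S(f)$ for the average of $f$ over the rows of $S$. The notation $\tilde O$ hides factors polylogarithmic in its argument. We define
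\begin{equation}\label{eq:L}
L=L(\eps,\delta)=\min\Big\{k\ge1\;:\;\delta\textstyle\sum_{j=0}^{k-1}e^{\eps j}\ge1\Big\},
\qquad
\ell=2\left\lfloor\tfrac{L-1}2\right\rfloor.
\end{equation}
Since $\delta(1+e^\eps)<1$, we have $L\ge3$, and so $L/2\le\ell\le L-1$.

\section{A safe mechanism for every prior}

Fix a prior. The {\em posterior given $S$} is the conditional law of $\Nature$ given $S$ in Definition~\ref{def:safe}.

\begin{definition}
On input $S$, the mechanism $\Resample_{\eps,\delta}$ does the following.
\begin{enumerate}
\item Draw $\tau\in\{1,\dots,L\}$, where $\Pr[\tau=t]=q_t$ is proportional to $e^{\eps t}$. Set $S_0=S$.
\item For $k=1,\dots,\tau$, draw $\NNN_k$ from the posterior given $S_{k-1}$, and draw $S_k\leftarrow\NNN_k$.
\item Output $S_\tau$. (The value of $\tau$ is not released.)
\end{enumerate}
\end{definition}

Put $\NNN_0=\Nature$. By Bayes' rule, each of the pairs $(\NNN_k,S_k)$ and $(\NNN_{k+1},S_k)$ is distributed like $(\Nature,S)$. So the process extends to a two-sided stationary Markov chain
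$$\dots,\;\NNN_{-1},\;S_{-1},\;\NNN_0,\;S_0,\;\NNN_1,\;S_1,\;\dots,$$
independent of $\tau$, which we call the {\em resampling chain}. It is {\em reversible}: read from right to left, it has the same transition rules. In particular, given $\NNN_k$ and everything to its right, $S_{k-1}$ is a sample from $\NNN_k$. For i.i.d.\ priors we write $\NNN_k=D_k^n$.

\begin{theorem}\label{thm:safe}
For every prior, $\Resample_{\eps,\delta}$ is $(\eps,\delta)$-universally safe.
\end{theorem}

\begin{proof}
By reversibility, the triple $(T,S,y)$ of Definition~\ref{def:safe} is distributed like $(S_{-1},S_0,S_\tau)$. Fix $\varphi$ with values in $[0,1]$, and let $c_t=\E\varphi(S_0,S_t)$. By stationarity, $\E\varphi(S_{-1},S_t)=c_{t+1}$. We have $q_{t+1}=e^\eps q_t$, and $q_1\le\delta$ by~\eqref{eq:L}. Hence
\[
\E\varphi(S,y)=\sum_{t=1}^Lq_tc_t\le\delta+e^\eps\sum_{t=1}^{L-1}q_tc_{t+1}\le\delta+e^\eps\E\varphi(T,y).\qedhere
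\]
\end{proof}

\subsection{Resampling is necessary}

The same chain constrains every universally safe mechanism.

\begin{lemma}\label{lem:group}
Let $\MMM$ be $(\eps,\delta)$-universally safe, and let $y\leftarrow\MMM(S_0)$, using coins independent of the chain. For every $t\ge0$ and every $\varphi$ with values in $[0,1]$,
$$\E\varphi(S_0,y)\le e^{\eps t}\E\varphi(S_t,y)+\delta\sum_{j=0}^{t-1}e^{\eps j}.$$
\end{lemma}

\begin{proof}
Let $\varphi_k(s,y)=\E[\varphi(S_k,y)\mid S_0=s]$, where $y$ is held fixed. By the Markov property, $\E\varphi_k(S_0,y)=\E\varphi(S_k,y)$ and $\E\varphi_k(S_1,y)=\E\varphi(S_{k+1},y)$. The pair $(S_1,y)$ is distributed like $(T,y)$. So Observation~\ref{obs:tests} gives $\E\varphi(S_k,y)\le e^\eps\E\varphi(S_{k+1},y)+\delta$, and the lemma follows by induction.
\end{proof}

\begin{corollary}\label{cor:complete}
Let $\MMM$ be $(\eps,\delta)$-universally safe, with $\sigma=\eps+\delta\le\frac1{16}$. Then replacing $\MMM$ by $\MMM\circ\Resample_{0,\sqrt\sigma}$ changes the law of $(\Nature,S,y)$ by at most $2\sqrt\sigma$ in total variation.
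\end{corollary}

\begin{proof}
Since $1-e^{-\eps}\le\eps$, the mechanism $\MMM$ is also $(0,\sigma)$-universally safe. By Lemma~\ref{lem:group}, $(S_0,\MMM(S_0))$ is within distance $t\sigma$ of $(S_t,\MMM(S_0))$. By reversibility, the latter is distributed like $(S_0,\MMM(S_t))$. Now average over $t\le\lceil1/\sqrt\sigma\rceil$. Including $\Nature$ does not change the distance, as it is independent of the output given $S$.
\end{proof}

All of our lower bounds for universal safety use the next lemma. A {\em task} specifies which outputs are {\em good} for a pair $(\Nature,S)$. A mechanism {\em solves} the task if its output is good with probability at least $2/3$ over $\Nature$, $S$, and its coins.

\begin{lemma}\label{lem:common}
Suppose that an $(\eps,\delta)$-universally safe mechanism solves a task. Then, with probability at least $\delta/100$ over the chain, some output is good for both $(\NNN_0,S_0)$ and $(\NNN_{\ell+1},S_\ell)$.
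\end{lemma}

\begin{proof}
Let $t=\ell/2$ and $y\leftarrow\MMM(S_0)$. Since $2t<L$, we have $\delta\sum_{j<2t}e^{\eps j}<1$. Therefore $\delta\sum_{j<t}e^{\eps j}<\frac12$ and $e^{-2\eps t}\ge\delta/e$. Let $\varphi(s,y)$ be the probability that $y$ is good for $(\NNN,s)$, where $\NNN$ is drawn from the posterior given $s$. Then $\E\varphi(S_0,y)\ge\frac23$, so by Lemma~\ref{lem:group},
$$\Pr[y\text{ is good for }(\NNN_{t+1},S_t)]=\E\varphi(S_t,y)\ge e^{-\eps t}/6.$$
Given $(S_0,y)$, the pairs $(\NNN_{t+1},S_t)$ and $(\NNN_{-t},S_{-t})$ are independent and identically distributed. By Jensen's inequality, $y$ is good for both with probability at least $e^{-2\eps t}/36\ge\delta/100$. Shifting the indices by $t$ completes the proof.
\end{proof}

\section{The marginals problem}

Here $\XXX=\{0,1\}^d$, and $y\in[0,1]^d$ is {\em $\alpha$-accurate} if $\|y-\Avg(S)\|_\infty\le\alpha$. An individual posterior step can be biased, so one might expect the error to grow linearly with the number of rounds. Reversibility shows that it grows only like the square root.

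\begin{theorem}\label{thm:marg}
Consider any prior under which $\Nature$ samples its rows i.i.d., or without replacement from a finite population. If $n\ge\frac{2L}{\alpha^2}\ln\frac{4d}\beta$, then $\Avg(\Resample_{\eps,\delta}(S))$ is $(\eps,\delta)$-universally safe, and is $\alpha$-accurate with probability at least $1-\beta$. If the condition on $n$ holds with $\beta=\delta$, there is also an $(\eps,5\delta)$-universally safe mechanism that is $\alpha$-accurate on every input.
\end{theorem}

\begin{proof}
Safety follows from Theorem~\ref{thm:safe}. Condition on $\tau=t$ and fix a column. Let $a_k$ be its average in $S_k$, and let $m_k$ be the expectation of this average under $\NNN_k$. Then
$$a_t-a_0=\sum_{k=1}^t(a_k-m_k)-\sum_{k=1}^t(a_{k-1}-m_k).$$
Given $\NNN_k$ and everything to its left, $\E e^{\lambda(a_k-m_k)}\le e^{\lambda^2/(8n)}$ for all real $\lambda$. This holds for sampling with or without replacement \citep{Hoeffding63}. Hence the first sum exceeds $\alpha/2$ in absolute value with probability at most $2e^{-n\alpha^2/(2t)}$. By reversibility, the second sum has the same distribution. A union bound over both sums and all columns gives the accuracy claim.

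For the last statement, output $\Avg(S)$ whenever the proposed output is not $\alpha$-accurate. This changes each of the two probabilities in Definition~\ref{def:safe} by at most $\delta$, and $2+e^\eps\le5$.
\end{proof}

Under $\Tardos(\infty,d,n)$ the mechanism is explicit and efficient. The columns evolve independently, each according to the Beta--binomial chain (see \citealp{DKS08}) in which $na_0$ is uniform on $\{0,\dots,n\}$ and
\begin{equation}\label{eq:bb}
p_k\leftarrow\BetaD(na_{k-1}+1,\;n-na_{k-1}+1),\qquad na_k\leftarrow\Bin(n,p_k).
\end{equation}

\subsection{A matching lower bound under Tardos-Prior}

\begin{theorem}\label{thm:margLB}
Let $\alpha$ be at most a sufficiently small constant, let $d\ge C\ln^2\frac1\delta$ for a sufficiently large constant $C$, and let $200Ln^2/\delta\le N\le\infty$. If a mechanism is $(\eps,\delta)$-universally safe for $\Tardos(N,d,n)$ and is $\alpha$-accurate with probability at least $2/3$, then $n\ge\Omega(L\log d/\alpha^2)$.
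\end{theorem}

The proof rests on an anti-concentration bound, which we establish right after it.

\begin{claim}\label{claim:anti}
For small enough $\alpha$, the chain~\eqref{eq:bb} satisfies $\Pr[|a_\ell-a_0|>2\alpha]\ge e^{-O(1+\alpha^2n/\ell)}$.
\end{claim}

\begin{proof}[Proof of Theorem~\ref{thm:margLB}]
By Lemma~\ref{lem:common}, $\|\Avg(S_\ell)-\Avg(S_0)\|_\infty\le2\alpha$ with probability at least $\delta/100$. For finite $N$, a step of the chain draws $p$ from its posterior, adds $N-n$ fresh rows to the current dataset, and selects $n$ of the $N$ rows. Except with probability $n^2/N$, only fresh rows are selected, as is always the case for $N=\infty$. So the event above has probability at least $\delta/200$ in the chain with $N=\infty$.

Let $q$ be the probability in Claim~\ref{claim:anti}. By independence of the columns, $(1-q)^d\ge\delta/200$. Thus $qd\le\ln\frac{200}\delta\le\sqrt d$, and the claim gives $\ln d\le O(1+\alpha^2n/\ell)$. The theorem follows because $d$ exceeds a large constant and $\ell\ge L/2$.
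\end{proof}

\begin{proof}[Proof of Claim~\ref{claim:anti}]
We have $\E[p_k\mid a_{k-1}]=a_{k-1}+\frac{1-2a_{k-1}}{n+2}$, and every step of the sequence $a_0,p_1,a_1,\dots,p_\ell,a_\ell$ has conditional variance at most $\frac1{4n}$. The formula for the mean implies
$$\E(a_\ell-a_0)^2=2\Var(a_0)\left(1-\left(\tfrac n{n+2}\right)^\ell\right),\qquad\text{where }\Var(a_0)=\tfrac{n+2}{12n}.$$
If $\ell\ge10^{-6}n$, this is at least a positive constant. The claim then follows from $|a_\ell-a_0|\le1$.

Otherwise, let $\theta=\max\{\alpha,4\sqrt{\ell/n}\}\le\frac1{100}$ and $\Delta=4\theta/\ell$. Let $\mathbb P$ be the law of the sequence. Define a law $\mathbb Q$ by two changes: condition $a_0$ on lying in $[0.3,0.4]$, and draw $na_k\leftarrow\Bin(n,p_k+\Delta)$ whenever $p_k\in[\frac14,\frac12]$. Since $\mathrm{KL}(\Ber(p+\Delta)\|\Ber(p))\le\frac{\Delta^2}{p(1-p)}$, the chain rule gives
$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le\ln20+\tfrac{16}3\ell n\Delta^2\le O(1+\alpha^2n/\ell).$$
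Under $\mathbb Q$, split each step into its conditional mean (its drift) and a martingale difference. The martingale has total variance at most $\frac\ell{2n}\le\frac{\theta^2}{32}$. By Kolmogorov's inequality, it stays in $[-\frac\theta2,\frac\theta2]$ with probability at least $7/8$; suppose that it does. The absolute drifts of the Beta steps sum to at most $\ell/n\le\theta/2$, and each binomial step has drift $0$ or $\Delta$. So the whole sequence stays in $[0.3-\theta,0.4+5\theta]\subseteq[\frac14,\frac12]$. Hence every binomial step has drift $\Delta$, and $a_\ell-a_0\ge3\theta>2\alpha$.

Thus the event $E=\{|a_\ell-a_0|>2\alpha\}$ has $\mathbb Q(E)\ge7/8$. The claim follows from the data processing bound $\mathbb Q(E)\ln\frac1{\mathbb P(E)}\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\ln2$.
\end{proof}

\section{Learning VC classes}

We now show that the output of $\Resample$ is accurate for every VC class. The mechanism does not need to know the class.

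\begin{theorem}\label{thm:vc}
Consider any i.i.d.\ prior, write $\Nature=D^n$, and let $S'\leftarrow\Resample_{\eps,\delta}(S)$. Each of the following holds with probability at least $1-\beta$.
\begin{enumerate}
\item For a class $\FFF$ of VC dimension $v\ge1$, a sample size of $\tilde O\big(L(v+\log\frac1\beta)/\alpha^2\big)$ ensures $\sup_{f\in\FFF}|S'(f)-D(f)|\le\alpha$.
\item For a hypothesis class $\HHH$ of VC dimension $v$ and the same sample size, every empirical risk minimizer on $S'$ has excess error at most $2\alpha$ under $D$.
\item If the prior is supported on distributions realizable by $\HHH$, then $\tilde O\big(L(v+\log\frac1\beta)/\alpha\big)$ samples ensure that every empirical risk minimizer on $S'$ has error at most $\alpha$ under $D$.
\end{enumerate}
\end{theorem}

Applying uniform convergence in each round separately would cost $L^2$ in place of $L$. The proof of Theorem~\ref{thm:marg} does not apply directly either: the distributions $D_k$ are chosen adaptively, so a net for $\FFF$ that is fixed in advance need not remain a net. We handle this by chaining over {\em time scales}. The error of the chaining depends on how fast nets deteriorate, and this speed is in turn controlled by the error of the chaining.

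We use the following standard facts \citep{Haussler95,BBL05}. There is a constant $c$ such that, for every class $\FFF$ of $\{0,1\}$-valued functions of VC dimension at most $v$ and every distribution $D$:
\begin{enumerate}
\item[(V1)] Every subset of $\FFF$ that is $\frac1n$-separated under the distance $D(|f-f'|)$ has size at most $(en)^{cv}$.
\item[(V2)] Let $\eta_0=\frac cn(v\ln(en)+\ln\frac2\beta)$. With probability at least $1-\beta$ over $S\leftarrow D^n$, all $f\in\FFF$ satisfy $S(f)\le2D(f)+\eta_0$, $D(f)\le2S(f)+\eta_0$, and $|S(f)-D(f)|\le\sqrt{\eta_0}$.
\item[(V3)] The class $\{|f-f'|:f,f'\in\FFF\}$ has VC dimension at most $cv$.
\end{enumerate}

\begin{lemma}\label{lem:drift}
Let $\FFF$ have VC dimension $v\geq1$, let $\Lambda=\lceil\log_2L\rceil$, and let $\eta=\frac Cn(v\ln(en)+\ln\frac L\beta)$ for a large enough constant $C$. With probability at least $1-\beta$, all $f\in\FFF$ and $0\le t\le L$ satisfy
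$$|D_t(f)-D_0(f)|\le6\sqrt{L\eta}+O(\Lambda^2L\eta)\qquad\text{and}\qquad D_0(f)\le2D_t(f)+O(\Lambda^2L\eta).$$
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:vc}]
Given $D_\tau$, the dataset $S'=S_\tau$ is a sample from $D_\tau^n$. Apply (V2) to it and combine with Lemma~\ref{lem:drift}, using $\beta/2$ in both. The first inequality of the lemma gives Item~1. Item~2 is Item~1 for the class of $0$-$1$ losses of $\HHH$. For Item~3, note that $D_\tau$ is realizable, by stationarity. So an empirical risk minimizer is consistent with $S'$ and has error at most $\eta_0$ under $D_\tau$. Now use the second inequality of the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
Add the zero function to $\FFF$, which raises $v$ by at most one, and let $\GGG=\{|f-f'|:f,f'\in\FFF\}\supseteq\FFF$. For each $j$, greedily choose a maximal $\frac1n$-separated subset of $\FFF$ under $D_j$. Let $\pi_jf$ be the first element of this subset with $D_j(|f-\pi_jf|)\le\frac1n\le\eta$. For each $g\in\GGG$ fix a representation $g=|f-f'|$, and put $\Pi_jg=|\pi_jf-\pi_jf'|$. Then
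\begin{equation}\label{eq:resid}
|g-\Pi_jg|\le|f-\pi_jf|+|f'-\pi_jf'|,
\end{equation}
and both functions on the right belong to $\GGG$.

\paragraph{Two good events.} Consider the following events.
\begin{enumerate}
\item[$G_1$:] For all $0\le k<L$ and $g\in\GGG$ we have $S_k(g)\le2D_k(g)+\eta$.
\item[$G_2$:] For all $0\le j'\le j<b\le L$, all $g\in\GGG$, and $\phi\in\{\Pi_jg,\;\Pi_jg-\Pi_{j'}g\}$,
$$\Big|\sum_{k=j}^{b-1}(S_k-D_k)(\phi)\Big|\le3\sqrt{\eta W}+2\eta,\qquad\text{where }W=\sum_{k=j}^{b-1}D_k(|\phi|).$$
\end{enumerate}
Event $G_1$ fails with probability at most $\beta/4$, by (V2) and (V3). For $G_2$, fix $j',j,b$ and condition on the chain up to $D_j$. This determines the possible functions $\phi$, and by (V1) there are $(en)^{O(v)}$ of them. Fix one, and let $M$ be the sum on the left. For $|\lambda|\le1$, the inequality $e^u\le1+u+u^2$ on $[-1,1]$ gives $D_k(e^{\lambda\phi})\le\exp(\lambda D_k(\phi)+\lambda^2D_k(|\phi|))$. Hence $\E\exp(n\lambda M-n\lambda^2W)\le1$, and $\lambda M\le\lambda^2W+\eta$ except with probability $e^{-n\eta}$.

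Take a union bound over $j',j,b,\phi$ and over $\lambda=\pm2^{-i}$ for $0\le i\le\lceil\log_2(nL)\rceil$. Except with probability $\beta/4$, we get $|M|\le|\lambda|W+\eta/|\lambda|$ in all these cases. If $W\le\eta$, choose $|\lambda|=1$. Otherwise choose $|\lambda|\in(\frac12\sqrt{\eta/W},\sqrt{\eta/W}]$, which is possible because $\eta/W\ge\frac1{nL}$. This yields $G_2$.

From now on assume that $G_1$ and $G_2$ hold both for the chain and for its reversal $D_L,S_{L-1},D_{L-1},\dots,S_0,D_0$. This has probability at least $1-\beta$, and the rest of the proof is deterministic. Let $\kappa$ be the least number in $[1,\infty)$ such that
\begin{equation}\label{eq:kappa}
D_k(g)\le2D_j(g)+\kappa\eta|k-j|\qquad\text{for all }g\in\GGG\text{ and }0\le j,k\le L.
\end{equation}
It exists because $\max\{1,1/\eta\}$ satisfies~\eqref{eq:kappa}. By~\eqref{eq:resid} and~\eqref{eq:kappa},
\begin{equation}\label{eq:stale}
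D_k(|g-\Pi_jg|)\le4\eta+2\kappa\eta|k-j|\le4\kappa\eta(|k-j|+1).
\end{equation}

\paragraph{Chaining over time.} Fix $g\in\GGG$ and $0\le a<b\le L$. Let $s=b-a$, $I=\lceil\log_2s\rceil$, and $m=\max_{a\le k\le b}D_k(g)$. For $a\le k<b$, let $k_i=a+2^i\lfloor(k-a)/2^i\rfloor$. Then $k_0=k$ and $k_I=a$, so
$$g=\Pi_ag+\sum_{i=0}^{I-1}\left(\Pi_{k_i}g-\Pi_{k_{i+1}}g\right)+(g-\Pi_kg).$$
We bound the absolute contribution of each part to $\sum_{k=a}^{b-1}(S_k-D_k)(g)$.
\begin{itemize}
\item For $\Pi_ag$, Inequality~\eqref{eq:stale} gives $W\le sm+4\kappa\eta s^2$. By $G_2$, the contribution is at most $3\sqrt{sm\eta}+8\sqrt\kappa\,\eta s$.
\item Fix a level $i<I$. The times $k$ split into at most $2s/2^i$ blocks of length at most $2^i$, on each of which $k_i$ and $k_{i+1}$ are constant. Each block starts at its value of $k_i$. By~\eqref{eq:stale}, $D_k(|\Pi_{k_i}g-\Pi_{k_{i+1}}g|)\le12\kappa\eta2^i$, so each block has $W\le12\kappa\eta4^i$. By $G_2$, a block contributes at most $13\sqrt\kappa\,\eta2^i$, and the level contributes at most $26\sqrt\kappa\,\eta s$.
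\item By~\eqref{eq:resid} and $G_1$, we have $|(S_k-D_k)(g-\Pi_kg)|\le8\eta$ for each $k$, for a total of $8\eta s$.
\end{itemize}
Altogether, $|\sum_{k=a}^{b-1}(S_k-D_k)(g)|\le3\sqrt{sm\eta}+42\Lambda\sqrt\kappa\,\eta s$. The same argument for the reversed chain gives the same bound on $|\sum_{k=a}^{b-1}(S_k-D_{k+1})(g)|$. The difference of these two sums telescopes, so
\begin{equation}\label{eq:twoSided}
|D_b(g)-D_a(g)|\le6\sqrt{sm\eta}+84\Lambda\sqrt\kappa\,\eta s.
\end{equation}

\paragraph{Bounding $\kappa$.} Fix $g$ and $j\ne k$. Let $s=|k-j|$, and let $m$ be the maximum of $D_i(g)$ over the times $i$ between $j$ and $k$, inclusive. Apply~\eqref{eq:twoSided} between $j$ and a time that attains the maximum. Since $6\sqrt{sm\eta}\le\frac m2+18\eta s$, we obtain
$$D_k(g)\le m\le2D_j(g)+204\Lambda\sqrt\kappa\,\eta s.$$
Thus~\eqref{eq:kappa} also holds with $204\Lambda\sqrt\kappa$ in place of $\kappa$. By minimality, $\sqrt\kappa\le204\Lambda$. The two assertions of the lemma now follow from~\eqref{eq:twoSided}, with $m\le1$, and from~\eqref{eq:kappa}.
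\end{proof}

\subsection{A lower bound for agnostic learning}

\begin{theorem}\label{thm:vcLB}
Let $\alpha$ be at most a sufficiently small constant, and let $v\ge C\ln\frac1\delta$ for a sufficiently large constant $C$. There is an i.i.d.\ prior under which every $(\eps,\delta)$-universally safe learner for $\HHH=\{0,1\}^{[v]}$ needs $n\ge\Omega(Lv/\alpha^2)$ samples to achieve excess error $\alpha$ with probability $2/3$.
\end{theorem}

\begin{proof}
Let $\nu=c/\alpha^2\ge1$, where $c$ is a small constant. Draw $p_x\leftarrow\BetaD(\nu,\nu)$ independently for $x\in[v]$. An example is a uniform $x\in[v]$ with a $\Ber(p_x)$ label. Suppose for contradiction that $n\le\nu v\ell/256$.

The unlabeled points of $S_0,\dots,S_\ell$ are independent and uniform. Condition on them, and let $m_{k,x}$ be the number of occurrences of $x$ in $S_k$. The parameters $p_x$ now evolve independently, and each keeps the marginal law $\BetaD(\nu,\nu)$. Let $u_x$ and $u'_x$ be the values of $\sqrt{2\nu+1}\,(2p_x-1)$ in $D_0$ and in $D_{\ell+1}$. They have mean $0$, variance $1$, and fourth moment at most $3$. Their density is log-concave, and hence at most $1$.

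For at least half of the points $x$, the average of $m_{k,x}$ over $k$ is at most $2n/v$. Fix such an $x$. By the formula for the Beta posterior mean and the AM--HM inequality,
$$\E[u_xu'_x]=\prod_{k=0}^\ell\frac{m_{k,x}}{m_{k,x}+2\nu}\le\Big(2\nu\sum_{k=0}^\ell\frac1{m_{k,x}}\Big)^{-1}\le\frac n{\nu v(\ell+1)}\le\frac1{256}.$$
(If some count is zero, the product vanishes.) By the density bound, $|u_x|$ and $|u'_x|$ both exceed $\frac18$ with probability at least $\frac12$, so $\E|u_xu'_x|\ge\frac1{128}$. Hence the negative part of $u_xu'_x$ has expectation at least $\frac1{512}$. Since $\E(u_xu'_x)^2\le3$, Cauchy--Schwarz gives $\Pr[u_xu'_x<0]\ge c_1:=\frac1{3\cdot512^2}$. By the density bound again, with probability at least $c_1/2$ the two variables have opposite signs and absolute values at least $c_1/8$.

By the Chernoff bound, this happens for at least $c_1v/8$ points, except with probability $e^{-\Omega(v)}<\delta/100$. At each such point, any hypothesis predicts the less likely label under one of $D_0$ and $D_{\ell+1}$. Its two excess errors therefore sum to at least $c_1^2/(64\sqrt{2\nu+1})$, which exceeds $2\alpha$ when $c$ is small enough. This contradicts Lemma~\ref{lem:common}.
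\end{proof}

\section{Stochastic convex optimization}

An SCO problem consists of a closed convex subset $\mathcal W$ of the Euclidean unit ball in $\R^d$, and a loss $f(w,x)$ that is convex and $1$-Lipschitz in $w$. The {\em risk} of $w$ is $F_D(w)=\E_{x\leftarrow D}f(w,x)$, and its {\em excess risk} is $F_D(w)-\min_{\mathcal W}F_D$. Uniform convergence fails here in high dimension \citep{SSSS09}, so we track the minimizer in place of the whole risk function.

\begin{theorem}\label{thm:sco}
For every SCO problem and every i.i.d.\ prior, there is an $(\eps,\delta)$-universally safe learner with expected excess risk at most $3(L/n)^{1/4}$. Hence $O(L/\alpha^4)$ samples suffice for excess risk $\alpha$ with probability $2/3$.
\end{theorem}

\begin{proof}
Let $w(S)$ minimize the empirical risk plus $\frac\lambda2\|w\|^2$ over $\mathcal W$. The learner outputs $w(\Resample_{\eps,\delta}(S))$. We recall the usual stability argument \citep{SSSS09}. If $S$ and $S'$ differ in one row, adding the two strong convexity inequalities gives $\lambda\|w(S)-w(S')\|^2\le\frac2n\|w(S)-w(S')\|$. So $\|w(S)-w(S')\|\le\frac2{\lambda n}$. This bounds the expected generalization gap, and so $w(S_0)$ has expected excess risk at most $\frac\lambda2+\frac2{\lambda n}$ under $D_0$.

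Given $D_1$, the datasets $S_0$ and $S_1$ are independent samples from $D_1^n$. The Efron--Stein inequality therefore gives $\E\|w(S_1)-w(S_0)\|^2\le\frac4{\lambda^2n}$. The transition operator $\mathsf P$ of the chain $(S_k)$ is a self-adjoint contraction on $L^2$, and $1-u^t\le t(1-u)$ for $u\in[-1,1]$. As in \citet{Ball92}, it follows that
\begin{equation}\label{eq:type}
\E\|w(S_t)-w(S_0)\|^2=2\langle w,(I-\mathsf P^t)w\rangle\le2t\langle w,(I-\mathsf P)w\rangle=t\,\E\|w(S_1)-w(S_0)\|^2.
\end{equation}
Since $F_{D_0}$ is $1$-Lipschitz, the expected excess risk of $w(S_\tau)$ is at most $\frac\lambda2+\frac2{\lambda n}+\frac2\lambda\sqrt{L/n}\le\frac\lambda2+\frac4\lambda\sqrt{L/n}$. Choose $\lambda=\sqrt8\,(L/n)^{1/4}$.
\end{proof}

\begin{remark}
For the linear loss $f(w,x)=-\langle w,x\rangle$ with $\|x\|\le1$, which is used by \citet{Attias24} and \citet{LD26}, $O(L/\alpha^2)$ samples suffice. Indeed, Inequality~\eqref{eq:type} with $\Avg$ in place of $w$ shows that $\Avg(S_\tau)$ is within expected distance $(1+\sqrt{2L})/\sqrt n$ of the mean of $D_0$. The empirical risk minimizer on $S_\tau$ has excess risk at most twice this distance.
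\end{remark}

\subsection{The fourth power is necessary}

For general convex losses, Theorem~\ref{thm:sco} cannot be improved.

\begin{theorem}\label{thm:scoLB}
For every $n,\eps,\delta$ and every $\alpha\le\frac1{30}$, there are an SCO problem and an i.i.d.\ prior with the following property. If an $(\eps,\delta)$-universally safe learner with $n$ samples achieves excess risk $\alpha$ with probability $2/3$, then $n\ge\Omega(L/\alpha^4)$.
\end{theorem}

In the construction, every good solution lies close to a hidden subspace. A dataset reveals only the part of this subspace that it spans. Each round of resampling then tilts this part slightly, in a new direction.

\paragraph{The construction.} Let $\gamma=3\alpha$, and let $r\ge1/\gamma^2$ and $m$ be large integers. Take an orthonormal basis $\mu,u_1,\dots,u_r,e_1,\dots,e_m$ of $\R^d$, where $d=1+r+m$, and let $U=\operatorname{span}\{\mu,u_1,\dots,u_r\}$. A row is a pair $(x,Q)$ consisting of a unit vector and an orthogonal projection. The set $\mathcal W$ is the unit ball, and the loss is
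$$f\big(w,(x,Q)\big)=\tfrac12\big(\|Qw\|-\langle x,w\rangle\big).$$
Define a distribution $D^*$ over rows as follows. Let $x=\gamma\mu+\sqrt{1-\gamma^2}\,u_J$ for a uniform $J\in[r]$. Independently, let $Q$ be the projection onto the span of a uniformly random subset of $\{e_1,\dots,e_m\}$. (The term $\|Qw\|$ comes from the counterexample to uniform convergence of \citet{SSSS09}.) The prior draws a Haar-random orthogonal matrix $g$, and lets $D$ be the law of $(gx,gQg^\top)$ for $(x,Q)\leftarrow D^*$.

We realize the resampling chain by drawing $g_{k+1}$ from the conditional law of $g$ given $S_k$. Let $P_k$ be the projection onto $g_kU$. Norms of matrices are operator norms.

\begin{claim}\label{claim:angle}
Let $\rho=\frac{\gamma^2n}{\gamma^2n+1-\gamma^2}$ and $\zeta>0$. If $r$ is large enough, and $m$ is large enough given $r$, then $\|P_0P_{\ell+1}\|\le\rho^\ell+\zeta$ with probability at least $1-\zeta$.
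\end{claim}

We derive the theorem from the claim, and then prove the claim.

\begin{proof}[Proof of Theorem~\ref{thm:scoLB}]
Under $D^*$ we have $\|\E x\|^2\le\gamma^2+1/r\le4\gamma^2$. Also, $\|Qw\|\le\dist(w,U)$ and $\E\|Qw\|^2=\frac12\dist(w,U)^2$, so $\E\|Qw\|\ge\frac12\dist(w,U)$. After rotating by $g$, this gives
$$2F_D(w)\ge\tfrac12\dist(w,gU)-2\gamma\|w\|.$$
On the other hand, $F_D(g\mu)=-\gamma/2<-\alpha$. So any $w$ with excess risk at most $\alpha$ has negative risk. Such a $w$ is nonzero and satisfies $\dist(w,gU)<4\gamma\|w\|$.

Suppose that $w$ has excess risk at most $\alpha$ under both $D_0$ and $D_{\ell+1}$. Let $\hat w=w/\|w\|$, $a=\hat w-P_0\hat w$, and $b=\hat w-P_{\ell+1}\hat w$. Then $\|a\|,\|b\|<4\gamma$, and
$$\|P_0P_{\ell+1}\|\ge\langle P_0\hat w,P_{\ell+1}\hat w\rangle=1-\|a\|^2-\|b\|^2+\langle a,b\rangle\ge1-48\gamma^2.$$
By Lemma~\ref{lem:common}, this happens with probability at least $\delta/100$. Claim~\ref{claim:angle} with $\zeta=\min\{\gamma^2,\delta/200\}$ now forces $\rho^\ell\ge1-49\gamma^2$. Since $49\gamma^2\le\frac12$,
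$$1+\frac{\ell(1-\gamma^2)}{\gamma^2n}\le\rho^{-\ell}\le1+98\gamma^2.$$
Hence $n\ge\ell(1-\gamma^2)/(98\gamma^4)\geq\Omega(L/\alpha^4)$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{claim:angle}]
Let $X_k$ be the span of the $n$ vectors in $S_k$, and let $B_k$ be the projection onto $X_k$. Since $S_k$ is a sample from $D_k$ and also, by reversibility, from $D_{k+1}$, we have $X_k\subseteq g_kU\cap g_{k+1}U$.

First we show that consecutive spans are tilted. Given $g_{k+1}$, the datasets $S_k$ and $S_{k+1}$ are independent samples from $D_{k+1}$. Their $2n$ indices $J$ are distinct, except with probability $2n^2/r$. In that case, denoting their vectors by $x_i$ and $x'_i$, all $a,b\in\R^n$ satisfy
$$\Big\langle\sum_ia_ix_i,\sum_ib_ix'_i\Big\rangle=\gamma^2\Big(\sum_ia_i\Big)\Big(\sum_ib_i\Big)$$
and
$$\Big\|\sum_ia_ix_i\Big\|^2=\gamma^2\Big(\sum_ia_i\Big)^2+(1-\gamma^2)\|a\|^2\ge\Big(\gamma^2+\frac{1-\gamma^2}n\Big)\Big(\sum_ia_i\Big)^2.$$
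The same lower bound holds for the $x'_i$. Therefore $\|B_kB_{k+1}\|\le\rho$. Choose $r$ so that this holds for all $0\le k<\ell$ with probability at least $1-\zeta/2$.

Next we show that the rest of $g_{k+1}U$ is nearly orthogonal to $g_0U$. Let $E_k=P_0(P_{k+1}-B_k)$ for $0\le k\le\ell$. Let $Y_k$ be the space of vectors that are orthogonal to $X_k$ and lie in the kernels of all $n$ projections in $S_k$. These projections vanish on $g_{k+1}U$. Hence $P_{k+1}-B_k$ is a projection onto a subspace of $Y_k$ of dimension at most $r+1$.

An orthogonal map $h$ that is the identity on $Y_k^\perp$ fixes every row of $S_k$. By invariance of Haar measure, the conditional law of $g$ given $S_k$ is invariant under $g\mapsto hg$. So, given the chain up to $S_k$, the expectation of $P_{k+1}-B_k$ is a multiple of the projection onto $Y_k$. Comparing traces, the multiple is at most $(r+1)/\dim Y_k$. Under the same conditioning, it follows that
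$$\E\|E_k\|^2\le\E\operatorname{tr}\big(P_0(P_{k+1}-B_k)\big)\le\frac{(r+1)^2}{\dim Y_k}.$$
The space $Y_k$ contains $g_ke_j$ for every $j$ that is missed by all $n$ random subsets. The number of such $j$ has law $\Bin(m,2^{-n})$. Thus $\|E_k\|\to0$ in probability as $m\to\infty$. Choose $m$ so that $\sum_{k=0}^\ell\|E_k\|\le\zeta$ with probability at least $1-\zeta/2$.

Finally, suppose that both events hold. We have $P_0B_{k+1}=P_0P_{k+1}B_{k+1}=(P_0B_k)(B_kB_{k+1})+E_kB_{k+1}$, and so $\|P_0B_{k+1}\|\le\rho\|P_0B_k\|+\|E_k\|$ for $0\le k<\ell$. Together with $\|P_0B_0\|\le1$ and $\|P_0P_{\ell+1}\|\le\|P_0B_\ell\|+\|E_\ell\|$, this proves the claim.
\end{proof}

\section{Attackers with side-information}\label{sec:side}

Definition~\ref{def:safe} gives the attacker nothing beyond the prior and the release. We now examine what remains true when the attacker knows more.

\subsection{Unpredictable rows remain protected}

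Following \citet{KMNS25}, a {\em targeted} relation $R(x,z)$ says whether $z$ reconstructs a single row $x$. For an i.i.d.\ prior, let
$$p_R=\E_D\;\sup_z\;\Pr_{x\leftarrow D}[R(x,z)=1].$$
This is the best chance of reconstructing a fresh row, even with full knowledge of $D$.

\begin{lemma}
Consider any i.i.d.\ prior and any fixed $I\subseteq[n]$. Suppose that an attacker gets $y\leftarrow\Resample_{\eps,\delta}(S)$, the rows $(x_i)_{i\in I}$ of $S$, and $b$ further bits that depend arbitrarily on $(\Nature,S)$. Then, for every targeted relation $R$, its output $z$ satisfies
$$\Pr[\exists i\notin I:\;R(x_i,z)=1]\le2^b\,n\,p_R.$$
\end{lemma}

\begin{proof}
By a union bound, it suffices to fix the $b$ bits to a constant string, fix $i\notin I$, and prove the bound $p_R$. By reversibility, given $D_1$ and everything to its right, the rows of $S=S_0$ are independent samples from $D_1$. As $\tau\ge1$, the row $x_i$ is independent of $(y,(x_j)_{j\in I})$ given $D_1$, and hence also of $z$. Finally, $D_1$ is distributed like $D$.
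\end{proof}

For example, take $\Tardos(\infty,d,n)$ and reconstruction within Hamming distance $\gamma d$, for any $\gamma<\frac14$. The best guess rounds each $p_j$, and $\E\min\{p_j,1-p_j\}=\frac14$. Hence $p_R=\Pr[\Bin(d,\frac14)\le\gamma d]\le e^{-2(1/4-\gamma)^2d}$.

\subsection{One reference row restores the fingerprinting bound}

Safety for all relations does not survive side-information. The following is the single-reference-sample attack of \citet{DSSUV15}, stated in our setting.

\begin{observation}\label{obs:ref}
Under $\Tardos(\infty,d,n)$, give the attacker one additional independent row $K\leftarrow\Ber(p)$ in both experiments of Definition~\ref{def:safe}. If a mechanism remains safe for all relations, and is $\frac1{16}$-accurate with probability at least $2/3$, then $n\ge\Omega(\sqrt d)$.
\end{observation}

\begin{proof}
Let $a=\Avg(S)$, and for a dataset $S'$ let $Z(S')=\sum_j(y_j-\frac12)(\Avg(S')_j-K_j)$. Given $(S,y)$, the bits $K_j$ are independent with means $\frac{na_j+1}{n+2}$. So $Z(S)$ has conditional variance at most $d$ and conditional mean $\frac2{n+2}\sum_j(y_j-\frac12)(a_j-\frac12)$. Except with probability $e^{-\Omega(d)}$, we have $\sum_j(a_j-\frac12)^2\ge\frac d{16}$. If in addition $y$ is accurate, this mean is at least $\frac d{16(n+2)}$. On the other hand, given $(p,y)$, the variable $Z(T)$ has mean zero and variance at most $d$.

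Suppose that $d\ge Cn^2$ for a large constant $C$. By Chebyshev's inequality, the event $Z\ge\frac d{32(n+2)}$ has probability at least $0.6$ for $S$ and at most $0.1$ for $T$. This contradicts Observation~\ref{obs:tests}, applied with $(y,K)$ in place of $y$.
\end{proof}

\begin{remark}
This also shows that the mechanism must depend on the prior. Suppose that one mechanism is universally safe for all priors. Then it is safe for each point-mass prior $\Ber(p)^n$, under which the attacker can sample $K$ by itself. Averaging over $p$, the mechanism meets the safety condition of Observation~\ref{obs:ref}, and so it needs $\Omega(\sqrt d)$ samples to be accurate.
\end{remark}

\end{document}
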